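# On the Graph Selected by a Dirichlet Prior with Vanishing Scale Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

As the scale parameter $\alpha$ of the Dirichlet prior tends to zero, the marginal likelihood of a Bayesian network behaves like a power of $\alpha$. Steck and Jaakkola identified the exponent, and showed that the empty graph wins if every added edge raises it and the complete graph wins if every added edge lowers it. We study the winning graph without either condition. For every binary data set, the least exponent equals the size of a minimum *key*, i.e., a set of variables that determines all the others. We then consider $N$ independent samples of $n\to\infty$ discrete variables whose full conditional probabilities are bounded away from zero. Here the empty graph takes over at a sharp threshold $N\asymp e^{H/2}\sqrt{\ln n}$, where $H$ is the collision entropy of the distribution. For $N$ exponential in $n$, we also determine the least exponent up to $O(\ln n)$ and describe the winning graphs. For $n$ fair coins the threshold is $2^{n/2}\sqrt{2\ln n}$, although the earlier condition continues to fail as long as $N=o(2^n)$. With uniform priors and $N=2^{\gamma n}$ fair-coin samples, $0<\gamma<1/2$, the winning graphs contain a fraction $4\gamma(1-2\gamma)+o(1)$ of all possible edges.

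## 1 Introduction

The network structure learned by a Bayesian score depends on the prior over the parameters. Steck and Jaakkola [13] exhibited an extreme form of this dependence. When the scale parameter $\alpha$ of the Dirichlet prior vanishes, the marginal likelihood of a graph is of order $\alpha^{d_{\rm EP}}$, where $d_{\rm EP}$ is its *effective number of parameters*. An edge is thus infinitely disfavored or favored according to the sign of its *effective degrees of freedom* (EDF), the change it causes in $d_{\rm EP}$. If all EDF are positive the empty graph is obtained, and if all are negative the complete graph. These two cases were informally associated with large and small data sets.

The effect was studied experimentally in [12], where very small values of $\alpha$ gave the empty graph on some data sets but not on others. Approximations of the score in terms of $\alpha$ were derived in [15, 16], and its preference for additional parents on sparse data was analyzed in [14, 10]. To our knowledge, none of these works determines the optimal graph when EDF of both signs occur, or the sample size from which the empty graph is optimal.

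We address both questions. For binary data, we characterize the graphs of least exponent exactly (Section 3.1). For random data from distributions with full conditionals bounded away from zero, we find the sharp threshold for the empty graph, under arbitrary positive priors (Section 3.3). For exponential sample sizes, we describe the optimal graphs below this threshold (Section 3.4). Section 4 works out the case of fair coins. All results concern very small $\alpha$; we make no claim about values such as $\alpha=1$.

The link to keys brings in ideas from database theory. Keys and functional dependencies of random tables were studied by Poisson approximation in [4], and the role of the collision (Rényi) entropy for their length appears in [11]. The birthday scale below is the one found there. Our contribution is to show that it governs the optimum of the Bayesian score over all graphs.

## 2 Marginal Likelihood for Small Scale Parameter

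We adopt the setting of [7, 13]. The variables $X_i$, $i\in V=\{1,\dots,n\}$, have $r_i\ge2$ states, and $r=\max_i r_i$. The data $D$ consist of $N$ complete data points. A graph $m$ is a directed acyclic graph with parent sets $\Pi_i$, and a *root* is a variable without parents. The hyper-parameters are $\alpha\,p(x_i,\pi_i)$ for a strictly positive distribution $p$, and $p(m)>0$ for all $m$. With cell counts $N_{x,\pi}$, $N_\pi$ and rising factorials $(a)_k=a(a+1)\cdots(a+k-1)$,

$$p(D|m)=\prod_{i}\prod_{\pi}\frac{\prod_{x}(\alpha\,p(x,\pi))_{N_{x,\pi}}}{(\alpha\,p(\pi))_{N_\pi}},\tag{1}$$

where $x$ and $\pi$ range over the states of $X_i$ and of its parents.

Let $f(A)$ be the number of different configurations of $X_A$ in $D$, with $f(\emptyset)=1$. Define

$$d_i(\Pi)=f(\Pi\cup\{i\})-f(\Pi),\qquad d_{\rm EP}(m)=\sum_i d_i(\Pi_i),\qquad d_*=\min_m d_{\rm EP}(m).$$

Note that $d_i(\Pi)=0$ exactly if $X_i$ is a function of $X_\Pi$ in $D$. We call $m$ *EP-minimal* if $d_{\rm EP}(m)=d_*$. Further, let $W(m)=\prod_i w_i(\Pi_i)$, where

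$$w_i(\Pi)=\prod_{\pi:N_\pi>0}\frac{\prod_{x:N_{x,\pi}>0}p(x,\pi)\,(N_{x,\pi}-1)!}{p(\pi)\,(N_\pi-1)!}.$$

For $1\le k\le N$, the ratio $(a)_k/(a\,(k-1)!)=\prod_{j<k}(1+a/j)$ lies between $1$ and $e^{a(1+\ln N)}$. The hyper-parameters of each variable sum to $\alpha$, so

$$\bigl|\ln p(D|m)-d_{\rm EP}(m)\ln\alpha-\ln W(m)\bigr|\le n\alpha(1+\ln N).\tag{2}$$

This is Proposition 1 of [13] with its constant made explicit. *For all positive priors, the posterior concentrates on the EP-minimal graphs as $\alpha\to0$.*

By *uniform priors* we mean that $p$ is uniform (the BDeu score [3, 7]) and that $p(m)$ is constant. With $Q_\Pi=\prod_{j\in\Pi}r_j$, we then have

$$w_i(\Pi)=Q_\Pi^{-d_i(\Pi)}\,r_i^{-f(\Pi\cup\{i\})}\prod_{\pi}g_\pi,\qquad g_\pi=\frac{\prod_x(N_{x,\pi}-1)!}{(N_\pi-1)!},\tag{3}$$

where the products run over non-empty cells. Since multinomial coefficients are at most $r_i^{N_\pi}$,

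$$r_i^{-N_\pi}\frac{N_\pi}{\prod_xN_{x,\pi}}\le g_\pi\le1.\tag{4}$$

Put $\alpha_0=\frac14r^{-n(nr+3N)}$. We call a graph *selected* if it maximizes the posterior under uniform priors for some $\alpha\in(0,\alpha_0]$.

**Lemma 1:** *A selected graph $m$ is EP-minimal, and $W(m')<2W(m)$ for every EP-minimal graph $m'$.*

*Proof.* Eqs. 3 and 4, with $\prod_xN_{x,\pi}\le2^{N_\pi}$, give $r^{-nd_i(\Pi)-3N}\le w_i(\Pi)\le1$. The empty graph shows that $d_*\le nr$. Hence $W\le1$ for all graphs, and $W\ge4\alpha_0$ for the EP-minimal ones. For $\alpha\le\alpha_0$, the right side of Eq. 2 is less than $\frac12\ln2$. Both claims follow. ∎

## 3 The Limiting Structure

### 3.1 Arbitrary Binary Data

A *key* is a set $K\subseteq V$ with $f(K)=f(V)$. Equivalently, every variable is a function of $X_K$ in $D$. Let $\kappa$ be the least size of a key.

**Proposition 1:** *Let all variables be binary and let $D$ be arbitrary. Then $d_*=\kappa$. Hence, for all positive priors, $\sum_mp(m)\,p(D|m)=\Theta(\alpha^\kappa)$ as $\alpha\to0$. Moreover:*

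*(a) A graph is EP-minimal if and only if the variables with $d_i(\Pi_i)>0$ form a key of size $\kappa$ and each of them has $d_i(\Pi_i)=1$.*

*(b) The empty graph is EP-minimal if and only if no non-constant variable is a function of the other variables in $D$.*

*(c) A complete graph is EP-minimal if and only if no two variables show all four joint states in $D$.*

*Proof.* Given $m$, let $K(m)=\{i:d_i(\Pi_i)>0\}$. Each variable outside $K(m)$ is a function of its parents. By induction along a topological order, every variable is a function of $X_{K(m)}$. Hence

$$d_{\rm EP}(m)\ge|K(m)|\ge\kappa.$$

Conversely, take a key $K$ of size $\kappa$. Make its elements roots, and give every other variable the parent set $K$. A binary root contributes at most 1 and the other variables contribute 0, so $d_*=\kappa$. Statement (a) describes equality in the display.

The exponent of the empty graph is the number of non-constant variables. These variables form a key, and a smaller key exists exactly if one of them is a function of the rest. This proves (b).

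For a complete graph the sum telescopes to $d_{\rm EP}=f(V)-1$. Suppose that $f(\{i,j\})=4$. As in Bondy's theorem [2], any set that is not a key can be extended by a variable that increases $f$. Starting from $\{i,j\}$, we reach a key of size at most $f(V)-2$, so complete graphs are not EP-minimal. Suppose instead that no pair shows four states. Sauer's lemma [9] states that a set of binary vectors of length $k$, in which no two coordinates show all four states, has at most $k+1$ elements. Thus $f(V)\le\kappa+1$, which proves (c). ∎

The limit $\alpha\to0$ therefore searches for a smallest set of variables that tells the different data points apart. This is the minimum test set problem, which is NP-hard [6]. As a small example, take the four data points with $X_3=X_1\oplus X_2$. The empty and the complete graph both have exponent 3, whereas $X_1\to X_3\leftarrow X_2$ has exponent 2.

### 3.2 Random Data

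From now on the variables need not be binary. The data points are drawn independently from a strictly positive distribution $P$ such that, for a fixed $\delta>0$,

$$P(x_i\,|\,x_{V\setminus\{i\}})\ge\delta\qquad\text{for all $i$ and $x$}.\tag{5}$$

This includes all Bayesian networks of bounded degree whose conditional probabilities are bounded away from zero. It implies $r\le1/\delta$.

The letters $c,C$ denote positive constants that depend only on $\delta$ (in Section 3.4 also on $\beta$) and may change from line to line. We take $n$ large. *With high probability* (whp) means with probability tending to one as $n\to\infty$, uniformly in $P$ and in the stated range of $N$. Define

$$s(A)=\sum_{x_A}P(x_A)^2,\qquad H(A)=-\ln s(A),\qquad\mu(A)=N^2s(A).$$

Thus $H(A)$ is the collision entropy of $X_A$, and $\mu(A)$ is about twice the expected number of pairs of data points that agree on $A$.

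Averaging Eq. 5 gives $\delta\le P(x_i|x_A)\le1-\delta$ for $i\notin A$, and hence

$$\delta\le s(A\cup\{i\})/s(A)\le1-\delta.\tag{6}$$

Also, changing one coordinate of $x_A$ changes $P(x_A)$ by a factor between $\delta$ and $1/\delta$. Let $P_{\max}(A)=\max_{x_A}P(x_A)$. Changing each subset of the coordinates of a most probable configuration shows that $s(A)\ge P_{\max}(A)^2(1+\delta^2)^{|A|}$. That is,

$$NP_{\max}(A)\le\sqrt{\mu(A)}\;e^{-c|A|}.\tag{7}$$

We use two standard tools. The first is Janson's version of Suen's inequality [8, Theorem 3]. Consider indicators $I_a$ with a dependency graph $\sim$, meaning that disjoint subfamilies with no edge between them are independent. Let $M=\sum_aEI_a$, $\tau=\max_a\sum_{b\sim a}EI_b$ and $\sigma=\sum_{\{a,b\}:a\sim b}EI_aI_b$. Then all indicators vanish with probability at most $\exp(-\min\{M^2/(8\sigma),\,M/(6\tau),\,M/2\})$.

We apply this to the pairs of data points that satisfy a symmetric relation $S$. Suppose that a pair satisfies $S$ with probability $q$, and with conditional probability at most $\nu$ given either of its points. Then $M=\binom N2q$, $\tau\le2Nq$, $\sigma\le MN\nu$ and $q\le\nu$. For $N\ge2$ we obtain

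$$\Pr(\text{no pair satisfies }S)\le\exp\bigl(-\tfrac1{48}\min\{N^2q,\;Nq/\nu\}\bigr).\tag{8}$$

The second tool is the disjointness bound of [5]. Consider events that each depend on a given set of data points and whose probabilities sum to at most $M$. By independence and a union bound,

$$\Pr(\text{$\ell$ of the events occur on pairwise disjoint sets})\le M^\ell/\ell!\le(eM/\ell)^\ell.\tag{9}$$

The next lemma shows that a parent set with many collisions is worse than no parents at all.

**Lemma 2:** *If $A\ne\emptyset$, $i\notin A$ and $\mu(A)\ge1$, then $\Pr(d_i(A)<r_i)\le Ce^{-c\sqrt{\mu(A)}}$. In particular, whp $d_i(A)\ge r_i$ for all non-empty $A$ with $\mu(A)\ge n^3$ and all $i\notin A$.*

*Proof.* Suppose first that $|A|<r$. Then $X_{A\cup\{i\}}$ has at most $r^r$ states, each of probability at least $\delta^r$. All of them occur except with probability $Ce^{-cN}$, and $N\ge\sqrt{\mu(A)}$. If they all occur, then $d_i(A)\ge2(r_i-1)\ge r_i$.

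Otherwise fix $A_0\subseteq A$ of size $r$ and a configuration $z$ of $X_{A_0}$. Let $S$ relate two points that agree on $A$, equal $z$ on $A_0$, and differ in $X_i$. Then

$$q\ge\delta^{2r+1}s(A\setminus A_0)\ge c\,s(A),$$

and we may take $\nu=\sqrt{s(A)}$. By Eq. 8, such a pair exists except with probability $e^{-c\sqrt{\mu(A)}}$. If one exists for every $z$, then $d_i(A)\ge2^r\ge r_i$.

The last claim is a union bound over at most $n2^n$ choices of $(i,A)$. ∎

### 3.3 Threshold for the Empty Graph

Let $Z_i$ be the number of pairs of data points that differ in $X_i$ and in no other variable. Its mean is

$$\lambda_i=\binom N2u_i,\qquad u_i=s(V\setminus\{i\})-s(V).$$

By Eq. 6, $c\,s(V)\le u_i\le C\,s(V)$. Define $N_*>0$ by

$$\sum_ie^{-N_*^2u_i/2}=1,\qquad\text{so that}\qquad N_*\asymp e^{H(V)/2}\sqrt{\ln n}.$$

**Proposition 2:** *Assume Eq. 5 and $N\ge2$.*

*(a) Whp the following holds. If $Z_i\ge r_i-1$ for all $i$, the empty graph is the only selected graph; otherwise it is not selected. The probability of the first case is*

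$$\prod_{i=1}^n\Pr\bigl(\mathrm{Poisson}(\lambda_i)\ge r_i-1\bigr)+o(1).\tag{10}$$

*(b) Fix $\varepsilon\in(0,1)$. If $N\ge(1+\varepsilon)N_*$, then whp the empty graph is the only EP-minimal graph. If $N\le(1-\varepsilon)N_*$, then whp it is not EP-minimal. For arbitrary positive priors, its posterior probability as $\alpha\to0$ thus tends to 1 in the first case and to 0 in the second.*

*Proof.* A configuration of the other variables that occurs with $k\ge1$ states of $X_i$ contributes $k-1$ to $d_i(V\setminus\{i\})$ and at least $\binom k2$ to $Z_i$. Hence $d_i(V\setminus\{i\})\le Z_i$. Making all other variables parents of $X_i$ creates no cycle in the empty graph, so

$$\text{the empty graph is not EP-minimal if $Z_i<d_i(\emptyset)$ for some $i$.}\tag{11}$$

*Step 1: Poisson approximation.* Suppose that $\mu(V)\le\ln^5n$. We use [1, Theorem 2]. Let each indicator $I_a$ be independent of the family of indicators outside a neighborhood $B_a\ni a$. Then the whole family is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where

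$$b_1=\sum_a\sum_{b\in B_a}EI_a\,EI_b,\qquad b_2=\sum_a\sum_{b\in B_a\setminus\{a\}}EI_aI_b.$$

Take one indicator for each pair of data points and each $i$, recording whether the pair differs exactly in $X_i$. Two indicators are neighbors if their pairs intersect. With $u=\sum_iu_i$ and $\nu=nrP_{\max}(V)\ge u$, Eq. 7 gives

$$b_1+b_2\le2N^3u\nu\le Cn^2\mu(V)^{3/2}e^{-cn}=o(1).$$

So $(Z_i)_i$ is within distance $o(1)$ of independent Poisson variables with means $\lambda_i$.

*Step 2: the case $\mu(V)<1$.* Here all $\lambda_i\le C$. Thus Eq. 10 tends to zero, and whp some $Z_i$ vanishes. If $N\ge n$, whp no variable is constant. If $N<n$, then $s(V)\le(1-\delta)^n$ shows that whp all $Z_i$ vanish and the first two data points differ. In both cases Eq. 11 applies, and the empty graph is whp not EP-minimal. This proves (a) for $\mu(V)<1$.

*Step 3: parent sets when $\mu(V)\ge1$.* Now $N\ge e^{cn}$. Hence whp all states of all variables occur, and $d_i(\emptyset)=r_i-1$.

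By Eq. 6, a set with $\mu(A)<n^3$ omits at most $C\ln n$ variables. There are at most $e^{C\ln^2n}$ such sets. Call $A$ *thin* if $\mu(A)<\ln^5n$. Lemma 2 and a union bound show that whp

$$d_i(A)\ge r_i\qquad\text{for all non-empty $A$ that are not thin and all $i\notin A$.}\tag{12}$$

For a thin set $A$, the probability that some three data points agree on $A$ is at most $N^3s(A)P_{\max}(A)\le e^{-cn}$, by Eq. 7. By Eq. 9, the probability that at least $\sqrt n$ disjoint pairs agree on $A$ is at most $e^{-\sqrt n}$. So whp, on every thin set, the data points coincide only in pairs, and there are at most $\sqrt n$ such pairs. Then $d_i(A)$ counts those pairs that differ in $X_i$, and therefore

$$d_i(A)\ge Z_i\qquad\text{for all thin $A$ and all $i\notin A$.}\tag{13}$$

*Step 4: proof of (a) when $\mu(V)\ge1$.* We work on the event of Step 3. If some $Z_i<r_i-1$, the empty graph is not selected, by Eq. 11 and Lemma 1.

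Suppose that all $Z_i\ge r_i-1$. By Eqs. 12 and 13, the empty graph is EP-minimal. In any other EP-minimal graph, each non-empty parent set $A=\Pi_i$ is thin and has $d_i(A)=r_i-1$. All its factors $g_\pi$ equal 1, and $f(A\cup\{i\})\ge N-\sqrt n$. Eqs. 3 and 4 give

$$w_i(A)\le Q_A^{1-r_i}\,r_i^{-N+\sqrt n},\qquad w_i(\emptyset)\ge N^{1-r_i}\,r_i^{-N-r_i}.$$

Since $s(A)\ge1/Q_A$, we have $N/Q_A\le\mu(A)/N\le e^{-cn}$. Hence

$$w_i(A)/w_i(\emptyset)\le r^{r+\sqrt n}e^{-cn}<1/2.$$

By Lemma 1, only the empty graph is selected.

For $\mu(V)\le\ln^5n$, Eq. 10 follows from Step 1. For $\mu(V)>\ln^5n$ no set is thin. Then Eq. 12 makes the empty graph the only EP-minimal graph, and Eq. 11 forces $Z_i\ge r_i-1$ for all $i$. The product in Eq. 10 also tends to one, because $\lambda_i\ge c\ln^5n$.

*Step 5: proof of (b).* Let $\lambda_i^*=N_*^2u_i/2$. Then $\lambda_i^*\ge c\ln n$ and $\sum_ie^{-\lambda_i^*}=1$.

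Let $N\ge(1+\varepsilon)N_*$. The case $\mu(V)>\ln^5n$ was just treated. Otherwise $(1+\varepsilon)\lambda_i^*\le\lambda_i\le C\ln^5n$, so

$$\sum_i\Pr(\mathrm{Poisson}(\lambda_i)<r_i)\le r\,(C\ln^5n)^r\,n^{-c\varepsilon}\to0.$$

By Step 1, whp all $Z_i\ge r_i$. By Eqs. 12 and 13, every non-empty parent set then has a larger exponent than the empty one.

Let $N\le(1-\varepsilon)N_*$. Then $\mu(V)\le C\ln n$ and $\sum_ie^{-\lambda_i}\ge n^{c\varepsilon}\to\infty$. By Step 1, whp some $Z_i=0$. The claim follows from Step 2 if $\mu(V)<1$, and from Step 3 and Eq. 11 otherwise. ∎

Thus a data set is large enough for the empty graph once each variable is the only difference within a few pairs of data points. Almost all cells of the full contingency table may still be empty.

### 3.4 Below the Threshold

Let

$$H_*=\min\{2\ln N,\,H(V)\},\qquad\omega(A)=\sum_{i\in A}(r_i-1),\qquad\omega_*=\min\{\omega(A):H(A)\ge H_*\}.$$

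These quantities depend on $P$ and $N$, but not on the sample.

**Proposition 3:** *Assume Eq. 5 and $N\ge e^{\beta n}$ for a fixed $\beta>0$. Whp the following hold, with implied constants depending only on $\delta$ and $\beta$.*

*(a) $d_*=\omega_*+O(\ln n)$. In every EP-minimal graph, the set $R$ of roots satisfies*

$$\omega(R)=\omega_*+O(\ln n),\qquad H(R)=H_*+O(\ln n).$$

*Every other variable has $H(\Pi_i)\ge2\ln N-3\ln n$, and all but $O(\ln n)$ of them are functions of their parents in $D$.*

*(b) In every selected graph, each variable that is a function of its parents has $H(\Pi_i)\le2\ln N+\frac12\ln n$.*

*(c) Suppose that the variables are independent and identically distributed, each with collision entropy $h$. Let $k=\min\{n,\,2\ln N/h\}$. Then every selected graph has $k+O(\ln n)$ roots and*

$$k(n-k)+O(n\ln n)\quad\text{edges}.$$

The exponent alone cannot give (b), since a variable that is a function of its parents remains so when parents are added. The decision is made by the constant $W$. If $d_i(\Pi)=0$, Eq. 3 reduces to

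$$w_i(\Pi)=r_i^{-f(\Pi)}.\tag{14}$$

We therefore have to show that every large determining set can be shrunk so that it merges more data points and still determines $X_i$. This must hold for all sets at once, because the optimal graph depends on the data.

**Lemma 3:** *Under the assumptions of Proposition 3, whp the following holds for all $\Pi\subseteq V$ and $i\notin\Pi$. If $d_i(\Pi)=0$ and $\mu(\Pi)\le n^{-1/2}$, then some $\Pi'\subset\Pi$ has $d_i(\Pi')=0$ and $f(\Pi')<f(\Pi)$.*

*Proof.* Consider a set $A$ with $\mu(A)\le n^{-1/2}$. Then $H(A)\ge2\ln N\ge2\beta n$, and Eqs. 6 and 7 give

$$|A|\ge cn,\qquad N\le e^{Cn},\qquad NP_{\max}(A)\le e^{-cn}.$$

The *pattern* of a pair of data points is the set of variables in $A$ in which they differ. The two points are *close* if their pattern has at most two elements. A given pattern of size at most two has probability at most $Cs(A)$. Its conditional probability given one of the points is at most $CP_{\max}(A)$.

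We claim that whp the following four statements hold for all such $A$ simultaneously. For (i)–(iii) it suffices to bound the failure probability for one $A$ by $4^{-n}$.

*(i) Every data point is close to fewer than $\Delta$ others, for a constant $\Delta$.*

The failure probability is at most $N(Cn^2NP_{\max}(A))^\Delta$. This is below $4^{-n}$ for a large constant $\Delta$.

*(ii) At most $Cn/\ln n$ one-element sets occur as patterns.*

The expected number of pairs with a one-element pattern is at most $Cn\mu(A)\le C\sqrt n$. Apply Eq. 9 with $\ell=\lceil C'n/\ln n\rceil$ and $C'$ large. Except with probability $n^{-\ell/3}\le4^{-n}$, a maximal disjoint family of such pairs has fewer than $\ell$ members. Every such pair contains one of the at most $2\ell$ points of this family. By (i), there are at most $2\ell\Delta$ such pairs.

*(iii) At most $Cn$ two-element sets occur as the pattern of more than one pair.*

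Two different pairs with the same two-element pattern involve four or three data points. The expected number of these configurations is at most

$$Cn^2\mu(A)^2+Cn^2\mu(A)\,NP_{\max}(A)\le Cn.$$

Apply Eq. 9 with $\ell=\lceil C'n\rceil$ and $C'$ large. Except with probability $4^{-n}$, a maximal disjoint family of configurations covers at most $4\ell$ points. Every repeated pattern belongs to a close pair that contains one of these points. By (i), there are at most $4\ell\Delta$ repeated patterns.

*(iv) Suppose also that $\mu(A)>\delta n^{-1/2}$. For all $i\notin A$ and all $U\subseteq A$ with $|U|\ge|A|/2$, more than $n^{5/4}$ two-element subsets of $U$ occur as the pattern of a pair that agrees in $X_i$.*

Fix $A$, $i$, $U$ and a family $\mathcal B$ of at most $n^{5/4}$ two-element sets. Let $S$ relate two points that agree in $X_i$ and whose pattern is a two-element subset of $U$ outside $\mathcal B$. There are at least $cn^2$ such patterns, and each contributes at least $\delta^3s(A)$ to $q$. Thus $N^2q\ge cn^{3/2}$. We may take $\nu=Cn^2P_{\max}(A)$, so that $N\nu\le1$. By Eq. 8, some pair satisfies $S$ except with probability $e^{-cn^{3/2}}$. There are only $\exp(Cn^{5/4}\ln n)$ choices of $(A,i,U,\mathcal B)$, which proves (iv).

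Now assume (i)–(iv), and start from $A=\Pi$. As long as $\mu(A)\le\delta n^{-1/2}$, statement (ii) provides an element $l\in A$ such that $\{l\}$ is not a pattern. Delete it. This does not change which data points agree on $A$, and it multiplies $\mu(A)$ by at most $1/\delta$. We arrive at a set $A\subseteq\Pi$ with

$$\delta n^{-1/2}<\mu(A)\le n^{-1/2},\qquad f(A)=f(\Pi),\qquad d_i(A)=0.$$

Let $U$ consist of those $l\in A$ for which $\{l\}$ is not a pattern. By (ii), $|U|\ge|A|/2$. By (iii) and (iv), some two-element set $B\subseteq U$ is the pattern of exactly one pair, and this pair agrees in $X_i$. The pairs that agree on $A\setminus B$ are this pair and the pairs that agree on $A$. All of them agree in $X_i$. Hence $\Pi'=A\setminus B$ has $d_i(\Pi')=0$ and $f(\Pi')<f(\Pi)$. ∎

*Proof of Proposition 3.* Whp all states of all variables occur, so a root contributes $r_i-1$ to $d_{\rm EP}$. By Eq. 6, adding a variable to a set raises $H$ by an amount between two positive constants.

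(a) Take a set attaining $\omega_*$. Adding $O(\ln n)$ variables gives a fixed set $A$ with $A=V$ or $\mu(A)\le1/n$. In either case $A$ is whp a key. Make its elements roots, and give every other variable the parent set $A$. This shows that

$$d_*\le\omega(A)\le\omega_*+C\ln n.$$

Now let $m$ be EP-minimal. Deleting all edges into a variable cannot lower $d_{\rm EP}$, so $d_i(\Pi_i)\le r_i-1$ for all $i$. By Lemma 2, every non-empty parent set has $\mu(\Pi_i)<n^3$, that is, $H(\Pi_i)>2\ln N-3\ln n$.

If $R\ne V$, the first non-root in a topological order has all its parents in $R$. In all cases, therefore, $H(R)\ge H_*-3\ln n$. Adding $O(\ln n)$ variables to $R$ raises its entropy to at least $H_*$. Thus

$$\omega_*-C\ln n\le\omega(R)\le d_*\le\omega_*+C\ln n.$$

The non-roots contribute $d_*-\omega(R)=O(\ln n)$ in total, so all but $O(\ln n)$ of them have $d_i(\Pi_i)=0$.

Finally, if $H(R)\ge H_*+t\ln(1/\delta)$ for an integer $t\ge0$, we can remove $t$ variables from $R$ and keep its entropy at least $H_*$. Then $\omega_*\le\omega(R)-t$, which forces $t=O(\ln n)$.

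(b) Suppose that a selected graph has $d_i(\Pi_i)=0$ and $\mu(\Pi_i)\le n^{-1/2}$. Replace $\Pi_i$ by the subset given by Lemma 3. The graph stays acyclic and EP-minimal. By Eq. 14, $W$ grows by a factor of at least 2, contradicting Lemma 1.

(c) Here $H(A)=h|A|$. By (a), there are $k+O(\ln n)$ roots. If $k=n$, only $O(\ln n)$ variables have parents, and the claim follows. If $k<n$, then by (a) and (b) all but $O(\ln n)$ of the non-roots have $k+O(\ln n)$ parents. The exceptional ones account for $O(n\ln n)$ edges. ∎

Part (a) applies to all positive priors and to all distributions satisfying Eq. 5. Suppose that $e^{\beta n}\le N\le e^{H(V)/2-\beta n}$. Then every EP-minimal graph whp has at least $cn$ roots and at least $cn$ non-roots, and each non-root has at least $cn$ parents. Such a graph differs from both the empty and the complete graph by order $n^2$ edges, however sparse the true network may be.

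## 4 Example

Let the variables be $n$ independent fair coins. Then $H(A)=|A|\ln2$ and $u_i=2^{-n}$, so

$$N_*=2^{n/2}\sqrt{2\ln n}.$$

Eq. 10 also resolves the critical window. For fixed real $t$ and $N=\lceil2^{n/2}\sqrt{2(\ln n+t)}\,\rceil$, the probability that the empty graph is selected tends to $\exp(-e^{-t})$.

We compare this with the condition of [13] that all EDF be positive. Let $N\to\infty$ with $N=o(2^n)$, and fix $i$ and a set $A\not\ni i$ of size $\lfloor\log_2N\rfloor$. Each configuration of $X_A$ occurs with both states of $X_i$ with probability at least $c$, so $Ed_i(A)\ge cN$. Changing one data point changes $d_i(A)$ by at most 1, so its variance is at most $N$. On the other hand, $Ed_i(V\setminus\{i\})\le\lambda_i=o(N)$. With probability tending to one, therefore, $d_i(V\setminus\{i\})<d_i(A)$. When the remaining variables are added to $A$ one at a time, some edge must have negative EDF. The sign condition thus needs order $2^n$ data points, roughly the square of what the empty graph needs.

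Nor do small data sets lead to the complete graph. For every $N\ge4$, each of $\lfloor n/2\rfloor$ disjoint pairs of variables independently shows all four states with probability at least $4!/4^4$. By Proposition 1(c), whp no complete graph is EP-minimal.

For $N=\lceil2^{\gamma n}\rceil$ with fixed $\gamma>0$, Propositions 2 and 3 give the following limits in probability for the selected graphs.

| Sample size | Fraction of roots | Fraction of the $\binom n2$ possible edges |
|---|---|---|
| $0<\gamma\le1/2$ | $2\gamma$ | $4\gamma(1-2\gamma)$ |
| $\gamma>1/2$ | $1$ | $0$ (whp the graph is empty) |

The number of edges is not monotone in the sample size. It rises to half of all possible edges at $N=2^{n/4}$, and then falls until the empty graph takes over at $N_*$.
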